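# BI-OBJECTIVE OPTIMAL CONTROL OF THE 3D NAVIER-STOKES EQUATIONS: NASH EQUILIBRIA AND REGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a two-player tracking game for the time-dependent Navier-Stokes equations in a smooth bounded domain of $\mathbb R^3$. The states are Leray solutions with $H^1$ initial data. Both players observe the whole domain and act on arbitrary interior open sets with disjoint closures. Let $a/\mu$ be the ratio of the tracking and control weights and let $u_{1d},u_{2d}$ be the targets. In the absence of other forces, we prove that Nash equilibria exist whenever $(a/\mu)(1+\|u_{1d}\|+\|u_{2d}\|)$ is small enough if and only if the uncontrolled solution is regular up to and including the final time. Existence in this regime for all initial data and horizons is thus equivalent to global regularity. The admissible threshold is always finite and tends to zero at a blow-up time. We also consider a smooth force that drives the fluid from rest to blow-up at the final time, as constructed in recent preprints. If both players act on the same region and it contains the support of the force, there are targets for which no value of $a/\mu$ gives an equilibrium. For each small $a/\mu$, nonexistence persists when this region is split into two disjoint, finely interlaced parts.

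## 1. Introduction

We study a bi-objective optimal control problem for the time-dependent Navier-Stokes equations in dimension three. The question is whether Nash equilibria exist when the controls are expensive. We show that it is equivalent to the regularity problem for these equations.

When several controls act on a system and each has its own cost, a natural notion of solution is the non-cooperative equilibrium of Nash [13]. For PDEs, it has been studied for linear parabolic equations [5, 16], the Stokes system [9] and semilinear heat equations [1]. The typical result gives existence when the controls are sufficiently penalized. Saddle points of a related zero-sum problem for the Navier-Stokes equations were obtained in [2], in regimes where the solutions are known to be strong.

Fernández-Cara and Marín-Gayte [7] treated elliptic equations and the stationary Navier-Stokes system. They defined Nash equilibria for a state equation that may have several solutions. They also asked for an extension of their results to time-dependent flows, and singled out dimension three as the difficult case. This is the case considered here.

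Let $\Omega\subset\mathbb R^3$ be a bounded connected open set with $C^\infty$ boundary, let $T,\nu>0$ and put $Q:=\Omega\times(0,T)$. Let $\omega_1,\omega_2\Subset\Omega$ be nonempty open sets with disjoint closures. The state system is

$$
\begin{cases}
u_t-\nu\Delta u+(u\cdot\nabla)u+\nabla p=f_11_{\omega_1}+f_21_{\omega_2},\quad \nabla\cdot u=0&\text{in }Q,\\
u=0\ \text{ on }\partial\Omega\times(0,T),\qquad u(\cdot,0)=u_0&\text{in }\Omega,
\end{cases}\tag{1.1}
$$

where $u_0\in H_0^1(\Omega)^3$ is divergence-free and of arbitrary size. The costs are

$$
J_i(f_i,u):=\frac a2\iint_Q|u-u_{id}|^2+\frac\mu2\iint_{\omega_i\times(0,T)}|f_i|^2,\quad i=1,2,\tag{1.2}
$$

with $a,\mu>0$ and $u_{id}\in L^2(Q)^3$. After division by $\mu$, the size of the terms that involve the state is measured by

$$
\kappa:=\frac a\mu\left(1+\|u_{1d}\|_{L^2(Q)}+\|u_{2d}\|_{L^2(Q)}\right).\tag{1.3}
$$

Our main result is Theorem 3.1. It says that there is a $\beta>0$ such that Nash equilibria exist whenever $\kappa\le\beta$ if and only if the solution to (1.1) with $f_1=f_2=0$ is regular on $[0,T]$. The sufficiency of regularity follows the perturbation scheme of [1, 2, 7]. The new part is the converse. It assumes only that equilibria exist, and requires no uniqueness, continuity or regularity of them or of their states.

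Our second result, Theorem 3.2, shows that the best threshold $\beta$ is finite for every $u_0$ and $T$. Hence, equilibria do fail to exist for some smooth targets, however small $a/\mu$ is. The threshold tends to zero as $T$ approaches a blow-up time.

Our third result, Theorem 4.1, concerns flows that start from rest and blow up at time $T$ under a smooth force. Such flows are constructed in the recent manuscripts [11, 14]. We obtain fixed targets without equilibria for any $a/\mu$, provided the players share a control region that contains the support of the force. For each small $a/\mu$, the same holds for two disjoint, sufficiently interlaced regions.

The proof of the main result has three steps. First, for nearly opposite targets the game is almost zero-sum, so the controls of two equilibria can be exchanged. If the targets have a suitable rough component, the control of a player determines the state in that player's region. Secondly, this partial uniqueness and Brouwer's Theorem show that the set of reachable states is convex up to a quadratic error, away from the region of one player. Thirdly, each player can shift the flow in time, to first order, by the controllability theorem of [6]. Along this shift, the convexity estimate bounds the nonlinear term in the energy identity for $u_t$.

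The interchangeability of saddle points is classical. The fixed-point step is modelled on the theory of Chebyshev sets [20]. That theory was used by Christof and Hafemeyer [4] to show that nonlinear tracking problems with one control can have several minimizers; see also Pighin [15]. We know of no earlier result that derives regularity from the existence of equilibria.

The paper is organized as follows.

Section 2 collects the properties of the state system and the definitions.

Section 3 contains the equivalence and the estimates of the threshold.

Section 4 treats flows driven by a smooth force.

Section 5 discusses the scope of the results and some open questions.

## 2. The time-dependent Navier-Stokes system

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)^3$, and $\|\cdot\|_Q$ and $\langle\cdot,\cdot\rangle$ for those of $L^2(Q)^3$. The spaces $H$ and $V$ are the closures of the divergence-free fields of $C_c^\infty(\Omega)^3$ in $L^2$ and $H^1$. The controls belong to $U_i:=L^2(\omega_i\times(0,T))^3$ and are extended by zero. We put

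$$
b(u,v,w):=((u\cdot\nabla)v,w),\qquad D\varphi:=\nabla\varphi+(\nabla\varphi)^t,
$$
$$
L_uw:=w_t-\nu\Delta w+(u\cdot\nabla)w+(w\cdot\nabla)u .
$$

### 2.1. Weak and strong solutions

Fix $u_0\in V$. For $f\in L^2(Q)^3$, let $\mathcal S(f)$ be the set of *Leray solutions* to (1.1) with right-hand side $f$. These are the weak solutions $u\in L^2(0,T;V)$, weakly continuous from $[0,T]$ into $H$, such that

$$
\frac12\|u(t)\|^2+\nu\int_s^t\|\nabla u\|^2\le\frac12\|u(s)\|^2+\int_s^t(f,u)\tag{2.1}
$$

for $s=0$ and for a.e. $s\in(0,T)$, and for all $t\in[s,T]$. A solution is *strong* on an interval $I$ if it belongs to

$$
W(I):=L^2(I;H^2(\Omega)^3\cap V)\cap H^1(I;H)\hookrightarrow C(\overline I;V).
$$

We will use the following known facts. For the first three, see [12, 17, 19].

**(P1)** The set $\mathcal S(f)$ is nonempty and its elements satisfy $\|u\|_Q\le T^{1/2}\|u_0\|+T\|f\|_Q$. If $f_n\to f$ weakly in $L^2(Q)^3$ and $u_n\in\mathcal S(f_n)$, a subsequence converges to some $u\in\mathcal S(f)$, strongly in $L^2(Q)^3$ and weakly in $L^2(0,T;V)$.

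**(P2)** Let $u\in\mathcal S(f)$. If (2.1) holds from the time $s$ and $\|\nabla u(s)\|+\|f\|_Q\le M$, then $u$ is strong on $(s,s+\delta)\cap(0,T)$, where $\delta>0$ and the bound in $W$ depend only on $M$, $\Omega$ and $\nu$. As long as a strong solution starting from $u_0$ exists, all elements of $\mathcal S(f)$ coincide with it. It can be continued as long as $\int\|\nabla u\|^4\,dt$ stays finite.

**(P3)** Let $\bar u$ be the maximal strong solution for $f=0$ and let $T^*\in(0,+\infty]$ be its existence time. Then $\bar u$ is $C^\infty$ in $\overline\Omega\times(0,T^*)$. If $T^*<+\infty$, there is $c>0$ such that

$$
\|\nabla\bar u(t)\|^4\ge c\,(T^*-t)^{-1}\quad\forall t<T^*.\tag{2.2}
$$

**(P4)** Let $T'\le T$ with $T'<T^*$. There exist $\rho=\rho(T')>0$ and a smooth mapping $S$ from $\{\|f\|_Q\le\rho\}$ into $W(0,T')$, with bounded first and second derivatives, such that every $u\in\mathcal S(f)$ equals $S(f)$ on $(0,T')$. This follows from the Inverse Function Theorem and (P2); see [8]. The field $z_k:=S'(0)k$ solves

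$$
L_{\bar u}z+\nabla q=k,\qquad\nabla\cdot z=0,\qquad z|_{\partial\Omega}=0\tag{2.3}
$$

with $z_k(0)=0$.

**(P5)** If $u\in\mathcal S(f)$ is strong on $I$ and $f=0$ in $G\times I$ for an open set $G\subset\Omega$, then $u(\cdot,t)$ is real-analytic in $G$ for a.e. $t\in I$. This is Kahane's interior analyticity theorem [10], which applies because $u\in L^\infty(I;L^6(\Omega)^3)$.

**(P6)** Let $0<t_0<t_1<\min(T,T^*)$ and $i\in\{1,2\}$. Every datum in $V$ at time $t_0$ can be driven to zero at time $t_1$ by (2.3), with a control $k\in L^2(\omega_i\times(t_0,t_1))^3$; see [6]. By linearity, if $z$ solves (2.3) with zero right-hand side for $t>t_0$ and $z(t_0)\in V$, there is such a $k$ with $z_k=z$ for $t\ge t_1$.

Two elementary lemmas will allow us to work with states that may be singular.

**Lemma 2.1.** Let $u_n$ and $v_n$ be Leray solutions whose right-hand sides are bounded in $L^2(Q)^3$. Assume that $u_n\to u$ and $v_n\to v$ in $L^2(Q)^3$. Then almost all of $(0,T)$ is covered by open intervals $I$ such that $u,v\in W(I)$ and, along a subsequence depending on $I$, both convergences are strong in $L^2(I;V)$.

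*Proof.* For a.e. $s$, all the $u_n$ and $v_n$ satisfy (2.1) from the time $s$ and, by Fatou's Lemma, $\liminf(\|\nabla u_n(s)\|^2+\|\nabla v_n(s)\|^2)<+\infty$. By (P2), a subsequence of the pairs $(u_n,v_n)$ is bounded in $W(I_s)^2$, with $I_s=(s,s+\delta_s)$. The embedding $W(I_s)\hookrightarrow L^2(I_s;V)$ is compact. Finally, any such $s$ outside the union of these intervals is the left endpoint of a component of the union, and there are at most countably many components. $\square$

In particular, every Leray solution is strong near almost every time.

**Lemma 2.2.** Let $u\in\mathcal S(f)$, $q\in C_c^\infty(Q)$ and $w\in C_c^\infty(Q)^3$ with $\nabla\cdot w=0$. Then

$$
u+w\in\mathcal S\big(f+L_uw+(w\cdot\nabla)w+\nabla q\big).
$$

*Proof.* The new right-hand side is in $L^2(Q)^3$, and $u+w$ is a weak solution for it. Expand (2.1) for $u+w$ and use the equation of $u$ tested with $w$. The difference between the two sides is the same as for $u$, plus the time integral of

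$$
-b(u,u,w)-b(u,w,u)-b(w,u,w)-b(w,w,u).
$$

This vanishes, since $b$ is antisymmetric in its last two arguments. $\square$

### 2.2. Nash equilibria and quasi-equilibria

The following are the time-dependent versions of Definitions 4.1 and 4.2 of [7].

**Definition 2.3.** A pair $(\hat f_1,\hat f_2)\in U_1\times U_2$ is a *Nash equilibrium* for (1.1)–(1.2) if there exists $\hat u\in\mathcal S(\hat f_1+\hat f_2)$ such that

$$
\begin{cases}
J_1(\hat f_1,\hat u)\le J_1(f_1,u)&\forall f_1\in U_1,\ \forall u\in\mathcal S(f_1+\hat f_2),\\
J_2(\hat f_2,\hat u)\le J_2(f_2,u)&\forall f_2\in U_2,\ \forall u\in\mathcal S(\hat f_1+f_2).
\end{cases}
$$

It is a *Nash quasi-equilibrium* if, for some $\hat u\in\mathcal S(\hat f_1+\hat f_2)$, there are $\varphi_i$ and $q_i$ with

$$
\begin{cases}
-\varphi_{i,t}-\nu\Delta\varphi_i-D\varphi_i\,\hat u+\nabla q_i=\hat u-u_{id},\quad\nabla\cdot\varphi_i=0\quad\text{in }Q,\\
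\varphi_i|_{\partial\Omega}=0,\quad\varphi_i(T)=0,\quad\hat f_i=-\dfrac a\mu\,\varphi_i1_{\omega_i},\quad i=1,2.
\end{cases}\tag{2.4}
$$

Put $\lambda:=a/\mu$ and $h_i:=\lambda u_{id}$, so that $\kappa=\lambda+\|h_1\|_Q+\|h_2\|_Q$. Up to an additive constant, $J_i/\mu$ is equal to

$$
K_i(f_i,u):=\frac12\|f_i\|_Q^2+\frac\lambda2\|u\|_Q^2-\langle h_i,u\rangle .
$$

We call $(\lambda,h_1,h_2)$ the *data* of the game.

Let $\{i,j\}=\{1,2\}$, $u\in\mathcal S(f_1+f_2)$ and $v\in\mathcal S(f_j)$. If $K_i(f_i,u)\le K_i(0,v)$, then (P1) gives

$$
\|f_i\|_Q^2\le C\lambda\,(1+\|f_j\|_Q^2)+C\|h_i\|_Q\,(1+\|f_1\|_Q+\|f_2\|_Q),\tag{2.5}
$$

where $C$ depends only on $T$ and $\|u_0\|$. Every Nash equilibrium satisfies (2.5) for $i=1,2$.

## 3. Existence of Nash equilibria and regularity

### 3.1. The main results

For $\beta>0$, consider the following weak existence property.

**$(E_\beta)$** There are positive numbers $\lambda_n\to0$ such that a Nash equilibrium exists whenever $a/\mu=\lambda_n$ for some $n$, $u_{1d},u_{2d}\in C_c^\infty(Q)^3$ and $\kappa\le\beta$.

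If $(E_\beta)$ fails then, for every sufficiently small $a/\mu$, there are smooth targets with $\kappa\le\beta$ and no Nash equilibrium.

**Theorem 3.1.** Let $u_0\in V$ and $T>0$, and let $\omega_1,\omega_2\Subset\Omega$ be nonempty open sets with disjoint closures. For the game (1.1)–(1.2), the following are equivalent:

(a) $T<T^*$, that is, the uncontrolled solution is strong on $[0,T]$.

(b) There exists $\beta>0$ such that there is exactly one Nash equilibrium whenever $\kappa\le\beta$.

(c) There exists $\beta>0$ such that $(E_\beta)$ holds.

In this case, $\beta$ can be chosen so that the equilibrium in (b) has a strong state and is a quasi-equilibrium.

Consequently, for any fixed $\omega_1$ and $\omega_2$, property (c) holds for all $u_0\in V$ and all $T$ if and only if the unforced Navier-Stokes equations in $\Omega$ are globally regular.

**Theorem 3.2.** Under the same assumptions, let $\beta^*(T)$ be the supremum of the $\beta$ for which $(E_\beta)$ holds, with $\beta^*(T)=0$ if there is none.

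1. For every $u_0\in V$ and every $T>0$, one has $\beta^*(T)<+\infty$.
2. If $T^*<+\infty$, then $\beta^*(T)\le C(T^*-T)^{1/8}$ for all $T<T^*$ close enough to $T^*$, with $C$ independent of $T$.

It is clear that (b) implies (c). We prove now that (a) implies (b) and the last assertion of Theorem 3.1.

*Proof that (a) implies (b).* Take $\rho$ and $S$ from (P4), with $T'=T$. On $\mathcal B:=\{(f_1,f_2):\|f_i\|_Q\le\rho/2\}$, define $\Psi=(\Psi_1,\Psi_2)$ by

$$
\Psi_i(f_1,f_2):=-1_{\omega_i}\,S'(f_1+f_2)^*\big(\lambda S(f_1+f_2)-h_i\big),
$$

where the adjoint is taken in $L^2(Q)^3$. This mapping and its Lipschitz constant are bounded by $C\kappa$. For small $\kappa$, it is therefore a contraction of $\mathcal B$ and has a unique fixed point $(\hat f_1,\hat f_2)$. The fixed-point equation is (2.4), with $\hat u=S(\hat f_1+\hat f_2)$.

By (2.5), for small $\kappa$ every Nash equilibrium lies in the interior of $\mathcal B$. Its first order conditions say that it is a fixed point of $\Psi$. This proves uniqueness.

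For small $\kappa$, the function $f_1\mapsto K_1(f_1,S(f_1+\hat f_2))$ is convex on $\{\|f_1\|_Q\le\rho/2\}$, since its Hessian is at least $(1-C\kappa)Id$. Its critical point $\hat f_1$ minimizes it on this ball. Suppose that $K_1(f_1,u)<K_1(\hat f_1,\hat u)$ for some $f_1\in U_1$ and $u\in\mathcal S(f_1+\hat f_2)$. Then $K_1(f_1,u)\le K_1(0,S(\hat f_2))$, and (2.5) gives $\|f_1\|_Q\le\rho/2$ if $\kappa$ is small. Hence $u=S(f_1+\hat f_2)$, a contradiction. The same argument applies to the second player. $\square$

The rest of the section is devoted to the implication (c) $\Rightarrow$ (a) and to Theorem 3.2.

### 3.2. A control determines the state in its own region

Fix a bounded nondecreasing function $\gamma:\mathbb R\to\mathbb R$ with a jump at every rational number, and set

$$
\Gamma(x):=(\gamma(x_2),\gamma(x_3),\gamma(x_1)).
$$

None of the functions $x\mapsto\gamma(x_j)$ belongs to $H^{1/2}$ of any ball. Indeed, the integral of $|x-x'|^{-4}$ diverges when $x$ and $x'$ run over the two parts into which a plane cuts the ball.

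**Lemma 3.3.** Let $\omega\subset\Omega$ be open and let $I$ be an open interval. Let $u,v\in W(I)$, $e\in C^\infty(\omega\times I)^3$ and $\psi\in L^2(\omega\times I)^3$. Assume that, both for $y=u$ and for $y=v$,

$$
\langle\psi,L_yw+\nabla q\rangle=\langle\Gamma+e,w\rangle\tag{3.1}
$$

for all $q\in C_c^\infty(\omega\times I)$ and all divergence-free $w\in C_c^\infty(\omega\times I)^3$. Then $u=v$ in $\omega\times I$.

*Proof.* Write $X^s:=L^2_{loc}(I;H^s_{loc}(\omega))$. We use interior regularity for $\Delta$ and for $\partial_t+\nu\Delta$, both of which gain two derivatives in this scale. We also use the product rule

$$
H^{s_1}\cdot H^{s_2}\subset H^{s_1+s_2-3/2}\quad\text{for }s_1,s_2<3/2,\ s_1+s_2>0,
$$

and the fact that $H^2$ functions are multipliers of $H^{1/2}$; see [18].

**1.** We first show that $\psi\in X^2$. Put $\zeta:=\nabla\times\psi$. By (3.1), $\nabla\cdot\psi=0$. Hence $-\Delta\psi=\nabla\times\zeta$ and, taking for $w$ the curl of a test field,

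$$
-\zeta_t-\nu\Delta\zeta=\nabla\times(\Gamma+e+N_y),\qquad N_y:=\sum_j\big(\partial_j(y_j\psi)-\psi_j\nabla y_j\big).\tag{3.2}
$$

Thus, $N_y\in X^\sigma$ with $\sigma\le0$ implies $\psi\in X^{\sigma+2}$.

Recall that $y\in L^\infty(I;H^1)$. If $\psi\in X^s$ with $0\le s<3/2$, the product rule gives $N_y\in X^{s-8/5}$; for $s=0$, we also use $L^1\subset H^{-8/5}$. So $\psi\in X^{s+2/5}$. After four steps, $\psi\in X^{8/5}$. Then, locally, $\psi\in L^2_tL^\infty_x$ and $\nabla\psi\in L^2_tL^3_x$. This gives $N_y\in X^0$ and $\psi\in X^2$.

**2.** We now isolate the rough part of $\zeta$. We have $N_y=D\psi\,y-\nabla(y\cdot\psi)$, and $D\psi\,y\in X^{1/2}$ by the product rule. Let $\gamma_0$ satisfy $-\nu\gamma_0''=\gamma$ and put

$$
\zeta_0:=\nabla\times(\gamma_0(x_2),\gamma_0(x_3),\gamma_0(x_1))=-(\gamma_0'(x_3),\gamma_0'(x_1),\gamma_0'(x_2)).
$$

Then $-\nu\Delta\zeta_0=\nabla\times\Gamma$. By (3.2), $(\partial_t+\nu\Delta)(\zeta-\zeta_0)\in X^{-1/2}$, and so

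$$
\zeta-\zeta_0\in X^{3/2}.\tag{3.3}
$$

**3.** Let $d:=u-v$. Subtracting the two equations (3.2), we get $\nabla\times(D\psi\,d)=0$, that is,

$$
(d\cdot\nabla)\zeta=-\sum_j\nabla d_j\times(\partial_j\psi+\nabla\psi_j).
$$

For a.e. $t$, both $d(t)$ and $\psi(t)$ belong to $H^2_{loc}(\omega)$, so the right-hand side is in $H^{1/2}_{loc}(\omega)$. By (3.3), the same is true of $(d\cdot\nabla)(\zeta-\zeta_0)$. Therefore, for a.e. $t$,

$$
\nu\,(d\cdot\nabla)\zeta_0=\big(d_3\,\gamma(x_3),\ d_1\,\gamma(x_1),\ d_2\,\gamma(x_2)\big)\in H^{1/2}_{loc}(\omega)^3 .
$$

If the continuous function $d_j(\cdot,t)$ were nonzero at a point of $\omega$, then $1/d_j$ would be in $H^2$ near that point and $\gamma(x_j)$ would be in $H^{1/2}$ there. This is impossible, so $d=0$ in $\omega\times I$. $\square$

We apply this lemma to limits of equilibria of games that become zero-sum.

**Lemma 3.4.** Let $\theta>0$, $e\in C_c^\infty(Q)^3$ and $h:=e+\theta\Gamma$. For $j=0,1$, let $(f_{1,n}^j,f_{2,n}^j)$ be a Nash equilibrium, with state $u_n^j$, for the data $(\lambda_n,h_n^j,-\theta h_n^j)$. Assume that $\lambda_n\to0$, that $h_n^j\to h$ and $u_n^j\to u^j$ strongly in $L^2(Q)^3$, and that $f_{i,n}^j\to f_i^j$ weakly. Then there exists $v\in\mathcal S(f_1^0+f_2^1)$ such that $v=u^1$ in $\omega_2\times(0,T)$.

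*Proof.* Introduce

$$
\mathcal L(f_1,f_2,u):=\frac12\|f_1\|_Q^2-\frac1{2\theta}\|f_2\|_Q^2-\langle h,u\rangle,\qquad \ell_n^j:=\mathcal L(f_{1,n}^j,f_{2,n}^j,u_n^j).
$$

The equilibrium conditions give

$$
\mathcal L(f_{1,n}^j,k_2,y)-o(1)\le\ell_n^j\le\mathcal L(k_1,f_{2,n}^j,\tilde y)+o(1)\tag{3.4}
$$

for all $y\in\mathcal S(f_{1,n}^j+k_2)$ and $\tilde y\in\mathcal S(k_1+f_{2,n}^j)$. By (P1), the terms $o(1)$ are uniform for $k_i$ in bounded subsets of $U_i$.

Choose any $v_n\in\mathcal S(f_{1,n}^0+f_{2,n}^1)$ and $\tilde v_n\in\mathcal S(f_{1,n}^1+f_{2,n}^0)$. We may assume that $v_n\to v\in\mathcal S(f_1^0+f_2^1)$ in $L^2(Q)^3$. Three applications of (3.4) yield

$$
\ell_n^0\le\mathcal L(f_{1,n}^1,f_{2,n}^0,\tilde v_n)+o(1)\le\ell_n^1+o(1)\le\mathcal L(f_{1,n}^0,f_{2,n}^1,v_n)+o(1).
$$

Combine this with the first inequality in (3.4). For $(j,y_n)=(0,v_n)$, as well as for $(j,y_n)=(1,u_n^1)$, we obtain

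$$
\mathcal L(f_{1,n}^j,k_2,y)\le\mathcal L(f_{1,n}^j,f_{2,n}^1,y_n)+o(1)\quad\forall y\in\mathcal S(f_{1,n}^j+k_2).\tag{3.5}
$$

In other words, the same control $f_{2,n}^1$ is an almost optimal reply in both situations.

Let $I$ be one of the intervals given by Lemma 2.1 for $u_n^1$ and $v_n$, and pass to the corresponding subsequence. Let $w$ and $q$ be as in Lemma 3.3, with $\omega=\omega_2$, and let $|\varepsilon|\le1$. By Lemma 2.2, we can take in (3.5)

$$
y=y_n+\varepsilon w,\qquad k_2=f_{2,n}^1+\varepsilon(L_{y_n}w+\nabla q)+\varepsilon^2(w\cdot\nabla)w .
$$

These controls are bounded in $U_2$, and we find

$$
\varepsilon\big(\langle f_{2,n}^1,L_{y_n}w+\nabla q\rangle+\theta\langle h,w\rangle\big)\ge-C\varepsilon^2-o(1).
$$

Since $y_n$ converges in $L^2(I;V)$, the fields $L_{y_n}w$ converge strongly in $L^2(Q)^3$. Let $n\to+\infty$ and then $\varepsilon\to0^\pm$. We see that $\psi:=-\theta^{-2}f_2^1$ satisfies (3.1), with $e/\theta$ in place of $e$, both for $y=v$ and for $y=u^1$. By Lemma 3.3, $v=u^1$ in $\omega_2\times I$. The intervals $I$ cover almost all of $(0,T)$, and the proof is complete. $\square$

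### 3.3. A convexity property of the reachable states

For $\{i,j\}=\{1,2\}$, let $G_i$ be the union of the connected components of $\Omega\setminus\overline\omega_i$ that meet $\omega_j$. In this subsection, we fix $T'\le T$ with $T'<T^*$ and take $\rho$ and $S$ from (P4).

**Proposition 3.5.** Assume $(E_\beta)$. Let $k\in U_i$ with $\|k\|_Q\le\rho$ and put $m:=\frac12(S(k)+S(-k))$. Then there exists $f\in U_i$ with $\|f\|_Q\le\rho$ such that

$$
\|f\|_Q^2+2\beta\,\|S(f)-m\|_{L^2(G_i\times(0,T'))}\le\|k\|_Q^2.\tag{3.6}
$$

*Proof.* By symmetry, we can take $i=1$. We extend $m$ and the fields $S(f)$ by zero for $t>T'$.

Fix $r\in(0,\beta)$ and a subspace $F\subset C_c^\infty(G_1\times(0,T'))^3$ of finite dimension $N$. Let $\Pi$ be the orthogonal projector of $L^2(Q)^3$ onto $F$ and let $F_r:=\{e\in F:\|e\|_Q\le r\}$. Choose $\Gamma_n\in C_c^\infty(Q)^3$ with $\Gamma_n\to\Gamma$ in $L^2(Q)^3$.

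Let $\theta\in(0,1)$ satisfy $(1+\theta)(r+\theta\|\Gamma\|_Q)<\beta$. For large $n$ and every $e\in F_r$, property $(E_\beta)$ provides a Nash equilibrium for the data

$$
\big(\lambda_n,\ e+\theta\Gamma_n,\ -\theta(e+\theta\Gamma_n)\big).\tag{3.7}
$$

By (2.5), for large $n$ these equilibria satisfy

$$
\|f_1\|_Q\le C,\qquad\|f_2\|_Q^2\le C(\lambda_n+\theta),\tag{3.8}
$$

with $C$ independent of $e$, $n$ and $\theta$.

**1. A fixed point.** Cover $F_r$ by finitely many balls of radius $1/n$ with centers $e^l\in F_r$, and let $\{\pi_l\}$ be a subordinate continuous partition of unity. For each $l$, choose an equilibrium for (3.7) with $e=e^l$ and call its state $y^l$. The mapping

$$
\Phi(e):=\Pi\Big(m-\sum_l\pi_l(e)\,y^l\Big)
$$

is continuous on $F_r$. By Brouwer's Theorem, some $e_n\in F_r$ is the projection of $e_n+\Phi(e_n)$ onto $F_r$. This means that $\langle e_n,\Phi(e_n)\rangle=r\|\Phi(e_n)\|_Q$.

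By Carathéodory's Theorem, $\sum_l\pi_l(e_n)\Pi y^l$ is a convex combination of $N+1$ of the $\Pi y^l$ with $\pi_l(e_n)>0$, repetitions being allowed. So, for $j=0,\dots,N$, we have weights $p_n^j\ge0$ with sum one, points $e_n^j\in F_r$ with $\|e_n^j-e_n\|_Q\le1/n$, and equilibria $(f_{1,n}^j,f_{2,n}^j)$ with states $u_n^j$ for (3.7) with $e=e_n^j$, such that

$$
\Big\langle e_n,\ m-\sum_jp_n^ju_n^j\Big\rangle=r\,\Big\|\Pi\Big(m-\sum_jp_n^ju_n^j\Big)\Big\|_Q .
$$

**2. The limit $n\to+\infty$.** By (3.8) and (P1), along a subsequence the controls converge weakly and all the other objects converge strongly. We denote the limits by dropping the index $n$. Then $u^j\in\mathcal S(f_1^j+f_2^j)$, $\|f_2^j\|_Q^2\le C\theta$ and

$$
\Big\langle e,\ m-\sum_jp^ju^j\Big\rangle=r\,\Big\|\Pi\Big(m-\sum_jp^ju^j\Big)\Big\|_Q.\tag{3.9}
$$

The first player does not gain by changing $f_{1,n}^j$ into $\pm k$. Hence, there are $y^{j,\pm}\in\mathcal S(\pm k+f_2^j)$ with

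$$
\frac12\|f_1^j\|_Q^2+\langle e+\theta\Gamma,\ y^{j,\pm}-u^j\rangle\le\frac12\|k\|_Q^2.\tag{3.10}
$$

Moreover, by Lemma 3.4, for all $j$ and $l$ there exists

$$
v^{jl}\in\mathcal S(f_1^j+f_2^l)\quad\text{with}\quad v^{jl}=u^l\ \text{ in }\omega_2\times(0,T).\tag{3.11}
$$

**3. The limit $\theta\to0$.** We extract a subsequence once more and keep the same names for the limits. Now $f_2^j=0$ and $u^j\in\mathcal S(f_1^j)$, and (3.9)–(3.11) hold with $\theta=0$. By (P4), $y^{j,\pm}=S(\pm k)$ on $(0,T')$. Recall that $e$ vanishes for $t\ge T'$. We average (3.10) over the two signs and then over $j$, with the weights $p^j$. Using (3.9), we get

$$
\sum_jp^j\|f_1^j\|_Q^2+2r\,\Big\|\Pi\Big(m-\sum_jp^ju^j\Big)\Big\|_Q\le\|k\|_Q^2.\tag{3.12}
$$

**4. The states agree in $G_1$.** Renumber so that $f:=f_1^0$ has the smallest norm among the $f_1^j$. By (3.12), $\|f\|_Q\le\rho$. Hence every $v^{0l}$ equals $S(f)$ on $(0,T')$, and (3.11) shows that $u^l=S(f)$ in $\omega_2\times(0,T')$ for all $l$.

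The forces of $u^l$ and $S(f)$ vanish outside $\omega_1$. By Lemma 2.1 and (P5), both fields are analytic in $\Omega\setminus\overline\omega_1$ for a.e. $t<T'$. So they coincide in $G_1\times(0,T')$, and $\Pi u^l=\Pi S(f)$. Thus, (3.12) gives

$$
\|f\|_Q^2+2r\,\|\Pi(m-S(f))\|_Q\le\|k\|_Q^2 .
$$

Finally, let $r\to\beta$ and let $F$ run through an increasing sequence of spaces whose union is dense in $L^2(G_1\times(0,T'))^3$. By (P1) and (P4), any weak cluster point of the corresponding controls $f$ satisfies (3.6). $\square$

We will only need the infinitesimal form of (3.6). The important point is that its constant does not depend on $T'$.

**Corollary 3.6.** Assume $(E_\beta)$. Let $\varphi\in C^\infty(\overline\Omega\times[0,T'])^3$ be divergence-free and vanish on $\partial\Omega$ and at $t=T'$. Suppose also that $\varphi(x,t)=0$ for $x$ outside a subset of $G_i$ that is relatively closed in $\Omega$. Then, for all $k\in U_i$,

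$$
\Big|\int_0^{T'}b(z_k,\varphi,z_k)\,dt\Big|\le\frac{\|k\|_Q^2}{2\beta}\,\big\|\varphi_t+\nu\Delta\varphi+D\varphi\,\bar u\big\|_{L^2(\Omega\times(0,T'))}.\tag{3.13}
$$

*Proof.* For small $\varepsilon>0$, write $S(\pm\varepsilon k)=m_\varepsilon\pm w_\varepsilon$ and let $f_\varepsilon$ be the control that Proposition 3.5 associates with $\varepsilon k$. Put $y_\varepsilon:=S(f_\varepsilon)-m_\varepsilon$ and $c_\varepsilon:=\frac12(S(f_\varepsilon)+m_\varepsilon)$. Subtracting the average of the equations of $S(\pm\varepsilon k)$ from that of $S(f_\varepsilon)$, we find

$$
L_{c_\varepsilon}y_\varepsilon+\nabla q_\varepsilon=f_\varepsilon+(w_\varepsilon\cdot\nabla)w_\varepsilon,\qquad y_\varepsilon(0)=0 .
$$

We test with $\varphi$, which vanishes in $\omega_i$:

$$
\int_0^{T'}b(w_\varepsilon,\varphi,w_\varepsilon)\,dt=\int_0^{T'}\big(y_\varepsilon,\ \varphi_t+\nu\Delta\varphi+D\varphi\,c_\varepsilon\big)\,dt .
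$$

The right-hand side only involves $y_\varepsilon$ in $G_i\times(0,T')$, where its $L^2$ norm is at most $\varepsilon^2\|k\|_Q^2/(2\beta)$. Divide by $\varepsilon^2$ and let $\varepsilon\to0$. Since $w_\varepsilon/\varepsilon\to z_k$ and $c_\varepsilon\to\bar u$ in $W(0,T')$, we obtain (3.13). $\square$

### 3.4. End of the proofs of Theorems 3.1 and 3.2

Assume that $T^*<+\infty$ and fix $0<t_0<t_1<t_2<T^*$. Put $Z(t):=1+\|\bar u_t(t)\|^2$. We claim that, if $T>t_2$ and $(E_\beta)$ holds, then

$$
Y:=\Big(\int_{t_1}^{T'}Z^2\,dt\Big)^{1/2}\le C(1+\beta^{-4})\quad\text{whenever }t_2<T'\le T,\ T'<T^*.\tag{3.14}
$$

Here and below, $C$ is independent of $T$, $T'$ and $\beta$.

**1. Bounds in terms of $Z$.** From $\nu\|\nabla\bar u\|^2=-(\bar u_t,\bar u)$ and the Stokes estimate

$$
\|\bar u\|_{H^2}\le C\|\bar u_t\|+C\|\nabla\bar u\|^{3/2}\|\bar u\|_{H^2}^{1/2},
$$

we get

$$
\|\nabla\bar u\|\le CZ^{1/4},\qquad\|\bar u\|_{H^2}\le CZ^{3/4}.\tag{3.15}
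$$

**2. Splitting $\bar u$ between the players.** We have $G_1\cup G_2=\Omega$. To see this, follow a path in $\Omega$ from a given point until it first meets $\overline\omega_1\cup\overline\omega_2$. If this happens on $\overline\omega_2$, the path lies in a component of $\Omega\setminus\overline\omega_1$ that meets $\omega_2$, so the point is in $G_1$. Otherwise, it is in $G_2$.

Each component of a thin collar of $\partial\Omega$ misses $\overline\omega_1\cup\overline\omega_2$ and is thus contained in $G_1$ or in $G_2$. Hence, there is a smooth partition of unity $\chi_1+\chi_2=1$ in $\Omega$, subordinate to $\{G_1,G_2\}$, such that the $\nabla\chi_i$ have compact support in $\Omega$.

Extend $\bar u$ by zero and let $\alpha:=\nabla\times(-\Delta)^{-1}\bar u$ in $\mathbb R^3$, so that $\nabla\times\alpha=\bar u$. Define

$$
\phi_i:=\nabla\times(\chi_i\alpha)=\chi_i\bar u+\nabla\chi_i\times\alpha .
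$$

These fields are smooth in $\overline\Omega\times(0,T^*)$ and divergence-free. They vanish on $\partial\Omega$ and outside the support of $\chi_i$, and $\phi_1+\phi_2=\bar u$. Elliptic estimates for $\alpha$ give $\|\phi_i\|_{H^l}\le C\|\bar u\|_{H^l}$ for $l=0,1,2$, and $\|\phi_{i,t}\|\le C\|\bar u_t\|$. Also,

$$
\|D\phi_i\,\bar u\|\le C\|\bar u\|_{L^6}\|\nabla\phi_i\|_{L^3}\le C\|\nabla\bar u\|^{3/2}\|\bar u\|_{H^2}^{1/2}.
$$

In view of (3.15),

$$
\|\phi_i\|\le C,\qquad\|\phi_{i,t}+\nu\Delta\phi_i+D\phi_i\,\bar u\|\le CZ^{3/4}.\tag{3.16}
$$

**3. Each player can shift time.** Since the uncontrolled system is autonomous, $\bar u_t$ solves (2.3) with zero right-hand side. By (P6), there are $k_i\in L^2(\omega_i\times(t_0,t_1))^3$, independent of $T$ and $T'$, with $z_{k_1}=z_{k_2}=\bar u_t$ for $t\ge t_1$.

Let $\eta\in C_c^\infty(t_1,T')$. We apply (3.13) to $k_i$ and $\varphi=\eta\phi_i$, and add for $i=1,2$. By (3.16),

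$$
\Big|\int_{t_1}^{T'}\eta\,b(\bar u_t,\bar u,\bar u_t)\,dt\Big|\le\frac C\beta\big(\|\eta'\|_{L^2}+\|\eta Z^{3/4}\|_{L^2}\big).
$$

By density, this holds for all $\eta\in H_0^1(t_1,T')$. On the other hand, the energy identity for $\bar u_t$ reads

$$
\frac12Z'+\nu\|\nabla\bar u_t\|^2=-b(\bar u_t,\bar u,\bar u_t).
$$

Therefore, for every nonnegative $\eta\in H_0^1(t_1,T')$,

$$
-\int_{t_1}^{T'}\eta'Z\,dt\le\frac C\beta\big(\|\eta'\|_{L^2}+\|\eta Z^{3/4}\|_{L^2}\big).\tag{3.17}
$$

**4. The choice of $\eta$.** Fix a smooth function $\sigma$ with $0\le\sigma\le1$, $\sigma(t_1)=0$ and $\sigma=1$ for $t\ge t_2$. Take

$$
\eta(t):=\sigma(t)\int_t^{T'}Z(s)\,ds .
$$

Then $0\le\eta\le CY$, $\|\eta'\|_{L^2}\le CY$ and, by Hölder's inequality, $\|\eta Z^{3/4}\|_{L^2}\le CY^{7/4}$. Since $Z$ is bounded on $[t_1,t_2]$, the left-hand side of (3.17) is at least $Y^2-C(1+Y)$. Thus,

$$
Y^2\le C(1+Y)+\frac C\beta\,(Y+Y^{7/4}),
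$$

and (3.14) follows.

*Proof that (c) implies (a), and of part 2 of Theorem 3.2.* If $T^*=+\infty$, there is nothing to prove. Otherwise, (2.2) and (3.15) give $Z(t)\ge c\,(T^*-t)^{-1}$. So, for $T'$ close to $T^*$, (3.14) yields

$$
(T^*-T')^{-1/2}\le C(1+\beta^{-4}).
$$

If $T\ge T^*$, we let $T'\to T^*$ and reach a contradiction. Hence (c) implies (a), and Theorem 3.1 is proved. If $T<T^*$ is close to $T^*$, we take $T'=T$ and find $\beta\le C(T^*-T)^{1/8}$. $\square$

*Proof of part 1 of Theorem 3.2.* Fix $T'\le T$ with $T'<T^*$, and a ball $B\Subset\omega_2$. By cutting off the potential $(0,0,x_1x_2)$ and taking the curl, we get a divergence-free $\phi\in C_c^\infty(\omega_2)^3$ equal to $(x_1,-x_2,0)$ in $B$. Let $v:=(\partial_3\xi,0,-\partial_1\xi)$, with $0\ne\xi\in C_c^\infty(B)$. Then $b(v,\phi,v)=\|\partial_3\xi\|^2>0$.

Let $z$ solve (2.3) with zero right-hand side and $z(s_0)=v$, where $0<s_0<T'$. By continuity, $b(z,\phi,z)>0$ on some interval $(s_1,s_2)$ with $s_0<s_1<s_2<T'$. By (P6), there is $k\in U_1$ with $z_k=z$ for $t\ge s_1$. Take $\varphi=\eta\phi$, where $\eta\in C_c^\infty(s_1,s_2)$ is nonnegative and not zero. The left-hand side of (3.13) is then a positive number independent of $\beta$, and this bounds $\beta$ from above. $\square$

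## 4. The case of a smooth external force

We now take $u_0=0$ and add a fixed force $g$ to the right-hand side of (1.1). In Definition 2.3, each set $\mathcal S(f)$ is replaced by $\mathcal S(g+f)$.

Let $\omega\Subset\Omega$ be a nonempty open set. We consider two configurations. In the first one, the players share the region $\omega_1=\omega_2=\omega$. In the second one, they act on

$$
\omega_1^n:=\{x\in\omega:\sin(nx_1)>1/n\},\qquad\omega_2^n:=\{x\in\omega:\sin(nx_1)<-1/n\},
$$

which have disjoint closures.

**Theorem 4.1.** Let $g\in C_c^\infty(\omega\times(0,+\infty))^3$. Assume that the strong solution $\bar u$ driven by $g$ from rest has maximal existence time exactly $T$. Then there is a dense $G_\delta$ set $\mathcal R\subset L^2(Q)^3$ such that, for $h\in\mathcal R$ and the targets $u_{1d}=\bar u+h$ and $u_{2d}=\bar u-h$, the following holds:

1. If $\omega_1=\omega_2=\omega$, there is no Nash equilibrium for any $a,\mu>0$.
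2. If $a/\mu<T^{-2}$, there exists $n_0$, depending on $h$ and $a/\mu$, such that there is no Nash equilibrium for $\omega_i=\omega_i^n$ and $n\ge n_0$.

*Proof.* Extend $\bar u$ and $g$ by zero for $t<0$. For $0\le s<T$, put

$$
u^s(t):=\bar u(t-s),\qquad k^s(t):=g(t-s)-g(t),\qquad\delta(s):=\|u^s-\bar u\|_Q .
$$

The field $k^s$ is supported in $\omega$ and $\|k^s\|_Q\le Cs$. By (P2), $u^s$ is the only element of $\mathcal S(g+k^s)$.

As $s\to0$, we have $\delta(s)\to0$ and $\delta(s)/s\to+\infty$. Indeed, if the quotient were bounded along a sequence, we would have $\bar u_t\in L^2(Q)^3$. Then $\nu\|\nabla\bar u\|^2=(g-\bar u_t,\bar u)$ would belong to $L^2(0,T)$, and $\bar u$ could be continued beyond $T$.

The fields $(u^s-\bar u)/(s+\delta(s)^2)$ are therefore unbounded in $L^2(Q)^3$. By the Banach-Steinhaus Theorem,

$$
\mathcal R:=\Big\{h\in L^2(Q)^3:\ \sup_{0<s<T}\frac{|\langle h,u^s-\bar u\rangle|}{s+\delta(s)^2}=+\infty\Big\}
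$$

is a dense $G_\delta$ set.

Let $h\in\mathcal R$. We claim that there are no $u,f_1,f_2\in L^2(Q)^3$ and $\mu'>0$ such that

$$
a\|u-u_{id}\|_Q^2+\mu'\|f_i\|_Q^2\le a\|u^s-u_{id}\|_Q^2+\mu'\|k^s-f_j\|_Q^2\tag{4.1}
$$

for all $s\in[0,T)$ and $\{i,j\}=\{1,2\}$. Suppose the contrary. Adding the two inequalities for $s=0$ and using the parallelogram identity, we get $u=\bar u$. The same inequalities then give $\|f_1\|_Q=\|f_2\|_Q$. For $s>0$, (4.1) now implies

$$
2a\,|\langle h,u^s-\bar u\rangle|\le a\,\delta(s)^2+\mu'\big(\|k^s\|_Q^2+2\|k^s\|_Q\|f_1\|_Q\big)\le C(s+\delta(s)^2),
$$

which contradicts $h\in\mathcal R$.

**1.** If $\omega_1=\omega_2=\omega$, player $i$ can use the control $k^s-f_j$, and the state is then $u^s$. A Nash equilibrium would thus satisfy (4.1) with $\mu'=\mu$.

**2.** Suppose that there are equilibria $(f_1^n,f_2^n)$, with states $u_n$, for infinitely many $n$. Comparison with the zero control and (P1) give

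$$
\|f_i^n\|_Q\le(a/\mu)^{1/2}\big(T\|f_j^n\|_Q+C\big).
$$

Since $a/\mu<T^{-2}$, the controls are bounded. Along a subsequence, $f_i^n\to f_i$ weakly and $u_n\to u$ strongly in $L^2(Q)^3$.

We have $1_{\omega_i^n}\to\frac121_\omega$ weakly-$*$ in $L^\infty(\Omega)$. From $\langle f_i^n,f_i\rangle\le\|f_i^n\|_Q\|f_i1_{\omega_i^n}\|_Q$, we deduce that $\liminf\|f_i^n\|_Q^2\ge2\|f_i\|_Q^2$.

Now let player $i$ use the control $2(k^s-f_j)1_{\omega_i^n}$. Its squared norm tends to $2\|k^s-f_j\|_Q^2$. The total force converges weakly to $g+k^s$, so any associated states converge to $u^s$ in $L^2(Q)^3$. In the limit, the equilibrium conditions give (4.1) with $\mu'=2\mu$, which is impossible. $\square$

The hypothesis of Theorem 4.1 is supplied by Theorem 1.1 of [14]; see also [11]. That theorem states the following. For every $\nu>0$, there are a force $F\in C_c^\infty(\mathbb R^3\times(0,+\infty))^3$ and a smooth solution $(U,P)$ of the Navier-Stokes equations in $\mathbb R^3\times[0,1)$ with force $F$, such that $U(\cdot,0)=0$, the fields $U(\cdot,t)$ are supported in a fixed compact set and $\limsup_{t\to1}\|U(t)\|_{L^\infty}=+\infty$. These works are recent preprints, and only the next result depends on them.

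**Corollary 4.2.** Assume the theorem of [14] just stated. Then, for every $\Omega$, $\omega$, $\nu$ and $T$ as above, there exists $g\in C_c^\infty(\omega\times(0,+\infty))^3$ for which both conclusions of Theorem 4.1 hold.

*Proof.* We rescale, as in [3]. Take $x_0\in\omega$ and a small $\varepsilon>0$, and set

$$
(\bar u,g)(x,t):=(\varepsilon^{-1}U,\ \varepsilon^{-3}F)\Big(\frac{x-x_0}\varepsilon,\ \frac{t-T+\varepsilon^2}{\varepsilon^2}\Big),
$$

both fields being zero for $t\le T-\varepsilon^2$. They are supported in a compact subset of $\omega$. So $\bar u$ is the strong solution in $\Omega$ driven by $g$ from rest. It is unbounded as $t\to T$, and hence its maximal existence time is $T$. $\square$

## 5. Conclusions, further comments and open questions

For the game (1.1)–(1.2), the existence of Nash equilibria for small $\kappa$ is a regularity criterion. Thus, an existence theorem in this regime for all initial data and horizons would settle the unforced regularity problem in $\Omega$, which we do not decide. The proofs are valid whether or not Leray solutions are unique.

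The following questions are left open.

- In Theorems 3.1 and 3.2, the targets without equilibria depend on $a/\mu$, and their norms may be of order $\beta\mu/a$. In Theorem 4.1 the targets are fixed, but the control regions either coincide or depend on $a/\mu$. We do not know whether blow-up leads to fixed targets without equilibria for all small $a/\mu$ when the regions are fixed and disjoint.

- We have assumed that both players observe all of $\Omega$. The implication (a) $\Rightarrow$ (b) holds with the same proof for arbitrary observation sets $\mathcal O_1$ and $\mathcal O_2$. A natural converse would be that the existence of equilibria excludes singular points in $\mathcal O_1\cap\mathcal O_2$.

- Our arguments use the global optimality of each player. They do not say whether the optimality system (2.4) remains solvable when $T\ge T^*$, or whether an equilibrium with a singular state must be a quasi-equilibrium.
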